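# Safe Motion Planning Without Ground Truth: A Two-Filter Law for Linear Systems with Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven planners obtain their safety guarantees from recordings of the true state. We study what can be guaranteed from a robot's own noisy position measurements. The dynamics are linear, known and observable. Disturbances and sensor errors are independent and symmetric, with otherwise unknown laws. On each log we compare a position estimate made from the past with one made from the future. From $O(1/\delta)$ logs, their discrepancy gives a tube that contains the true position for an entire mission with probability $1-\delta$, without moment or support assumptions. For time-reversible robots, its radius is at most twice the true radius, at risk $\delta/16$, of the best member of any given finite family of odd, possibly nonlinear, controllers. The constant two cannot be improved at this sample size. For general plants we find the smallest certifiable radius as $\delta\to0$, assuming box-shaped tubes, full-dimensional noise, and unconstrained inputs that act on the position in one step. It combines a forward and a backward estimation radius: their maximum for Laplace noise, their root sum of squares for Gaussian noise, and their sum for worst-case bounded noise. One linear program attains all these values without knowing the noise laws.

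## I. Introduction

A robot that follows a plan under random disturbances needs clearance from the obstacles. When the disturbance law is unknown, this clearance must be learned. Gracia, Ho, Laurenti and Lahijanian [1] showed that for linear systems it can be learned once and reused. The tracking error does not depend on the plan, so one tube serves every environment, whatever the shape of the obstacles.

That construction needs exact samples of the state, and its controller feeds back the exact state. Outside a motion-capture room, a robot has neither. Its logs mix true motion with sensor error, feedback converts sensor error into true motion, and the law of the sensor error is unknown too. A jump in a log may be a dangerous excursion or a harmless glitch. Treating the measurements as the truth can overestimate the required clearance by an arbitrarily large factor, since a filter may be far more accurate than a single reading.

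This paper determines how much clearance is lost when the ground truth is missing. Of order $1/\delta$ measurements are needed to certify risk $\delta$ even with ground truth, and we work at that sample size. The substitute for the truth is an estimate computed from the future of the log. Its error is independent of everything that caused the present tracking error.

Throughout, the model is linear, known and observable, and the noises are independent and symmetric. The contributions are as follows.

- A tube for the true position, valid over a whole mission and learned from $O(1/\delta)$ onboard logs. It applies to finite families of nonlinear controllers (Theorem 1) and, through a convex program, to all linear ones (Theorem 2).
- For time-reversible robots and odd controllers, a loss of at most a factor two in clearance and a constant factor in risk, for all symmetric noise laws (Theorem 3). The factor two is optimal, and no finite factor holds for all plants (Corollary 1).
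- The main result, a *two-filter law* for the smallest radius that any sound method can certify at this sample size (Theorem 4). It covers full-dimensional exponential-power noise and worst-case bounded noise as $\delta\to0$. The lower bound holds for every observable plant. The convex program matches it when unconstrained inputs act on the position in one step and either the tube is a box or the noise is Gaussian.

### A. Related Work

The tubes of [1], their nonlinear extension [2], and recent scenario and conformal tubes [3], [4] are calibrated on exact states, errors or disturbances. They do not need symmetric noise. Belief-space planners such as [5] allow sensor noise but take its law to be known and Gaussian.

The closest work with noisy data is by Boskos, Cortés and Martínez [6], who center Wasserstein balls at observer estimates. Their radius contains a term, computed from prior bounds on the noise, that does not shrink with more data. The state sets of [7] also rely on bounds on the measurement noise. Our radius uses no such bounds. Deconvolution can recover a whole law under unknown noise, but its worst-case rate is logarithmic in the sample size [8].

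Conformal prediction is known to be conservative under dispersive label noise [9]. This corresponds to the simplest case of our method, in which the raw measurement replaces the truth. Disagreement between two estimators has been used to detect overconfidence [10], and forward–backward disagreement has been used as an empirical predictor of error [11]. We know of no earlier matching upper and lower bounds for the clearance certifiable without ground truth.

Several ingredients are classical. Independent forward and backward filters underlie the smoothers of Mayne [12] and Fraser and Potter [13]. Lemma 2 adapts the proof of Lévy's maximal inequality [14]. Our controllers are written in terms of purified outputs [15], and Lemma 4 is the duality of optimal recovery [16]. The lower bound combines output-nulling trajectories, familiar from attack detection [17], with the truncated second-moment method for sparse mixtures [18], [19].

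## II. Preliminaries

### A. Basic Notation

We fix a norm $\|\cdot\|$ on $\mathbb R^p$, with closed unit ball $\mathbb B$ and dual norm $\|\cdot\|_*$. We write $z_{i:j}=(z_i,\dots,z_j)$. A random vector $X$ is *symmetric* if $X$ and $-X$ have the same law, and a map $f$ is *odd* if $f(-z)=-f(z)$. All maps are Borel measurable. Total variation distance is denoted by $\mathrm{TV}$. For a nonnegative random variable $Z$, let
$$Q_\alpha(Z):=\min\{r\ge0:\Pr[Z>r]\le\alpha\}.$$

### B. Scenario Programs

We use the following result of Campi and Garatti [20]. Minimize a linear function on $\mathbb R^d$ subject to $N$ i.i.d. closed convex constraints. Suppose that every such program has a feasible set with nonempty interior and attains its minimum, and break ties by least Euclidean norm. The probability that the solution violates a fresh constraint with probability above $\alpha$ is then at most
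$$\sum_{i<d}\binom Ni\alpha^i(1-\alpha)^{N-i}.$$
This sum is at most $2^d(1-\alpha/2)^N$, hence at most $\beta$ when $N\ge\frac2\alpha\big(d+\ln\frac1\beta\big)$.

## III. Problem Formulation

The robot obeys
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t, \tag{1}$$
with state $x_t\in\mathbb R^n$ and position $Cx_t\in\mathbb R^p$. The obstacle set and the goal are arbitrary Borel subsets of $\mathbb R^p$.

**Assumption 1.** The matrices are known and $(A,C)$ is observable. All $w_t$ and $v_t$ are independent, with unknown symmetric laws $P_w$ and $P_v$. The initial state is unknown and arbitrary.

This assumption is in force throughout. The data are $N$ independent *logs* $(y_{0:H},u_{0:H-1})$, recorded under any inputs. Subtracting the known effect of the inputs gives the *free record*
$$z_t:=y_t-\sum_{j<t}CA^{t-1-j}Bu_j=q_t+v_t, \tag{2}$$
where $q_t:=C\xi_t$, $\xi_{t+1}=A\xi_t+w_t$ and $\xi_0=x_0$. The robot can compute $z_t$ online, and $z_t$ does not depend on the inputs. A *free motion* is a sequence $(CA^jx)_{j\ge0}$.

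In a mission, the robot localizes itself for $m\ge n$ steps and then travels during $\mathcal T:=\{m,\dots,m+T\}$. Our methods use logs of length $H=2m+T$. A *controller* $\kappa=(\iota,k_0,k_1,\dots)$ tracks a planned input sequence $(\bar u_t)$ through
$$\bar x_0=\iota(z_{0:m-1}),\qquad \bar x_{t+1}=A\bar x_t+B\bar u_t,\qquad u_t=\bar u_t+k_t(z_{0:t}). \tag{3}$$
Since the initial state is unknown, we require that adding a free motion $(CA^jx)_j$ to the record adds $x$ to $\iota$ and leaves every $k_t$ unchanged. For example, $\iota$ may be a least-squares estimate, followed by any causal feedback of the residuals $y_j-C\bar x_j$. Saturation and outlier rejection are allowed. A controller is odd, or linear, if all its maps are.

The true tracking error is $s_t:=C(x_t-\bar x_t)$. It is never observed. The *true radius* of $\kappa$ at risk $\alpha$ is
$$r_\kappa(\alpha):=Q_\alpha\Big(\max_{t\in\mathcal T}\|s_t\|\Big).$$

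**Problem 1 (Safe Tube Without Ground Truth).** Given $\delta,\beta\in(0,1)$ and the logs, return a controller $\hat\kappa$ and a radius $\hat r$, as small as possible, such that $\hat r\ge r_{\hat\kappa}(\delta)$ with probability at least $1-\beta$ over the logs.

A method is *sound* if this holds for all symmetric $P_w,P_v$ and all initial states.

*Overview of the Approach.* Section IV constructs sound methods, and Section V specializes them to reversible robots. Section VI gives the optimal radius. Section VII uses the tube in a planner, and Section VIII evaluates an example. The proofs are collected in the Appendix.

## IV. Construction of the Tube

### A. Forward and Backward Errors

By (1)–(3), for $t\ge m$,
$$s_t=q_t-f_t(z_{0:t-1}),\qquad f_t:=CA^t\iota-\sum_{j<t}CA^{t-1-j}Bk_j. \tag{4}$$
Every controller therefore defines a predictor $f_t$ of $q_t$, which can be evaluated on any log. Adding a free motion $\phi$ to the record adds $\phi_t$ to $f_t$.

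**Definition 1.** A *hindsight estimator* $g$ is a family of odd maps $g_t(z_{t:H})\in\mathbb R^p$, $t\in\mathcal T$, such that adding $(CA^{j-t}x)_{j\ge t}$ to the argument adds $Cx$ to $g_t$. Its error and radius are
$$b_t:=q_t-g_t(z_{t:H}),\qquad r_g(\alpha):=Q_\alpha\Big(\max_{t\in\mathcal T}\|b_t\|\Big).$$

The raw measurement $g_t=z_t$ is one example, and a backward Kalman filter with any tuning is another. Neither $s_t$ nor $b_t$ is observed, but their difference is:
$$d_t:=g_t-f_t=s_t-b_t.$$

**Lemma 1 (Decoupling).** For $t\in\mathcal T$, the error $s_t$ is a function of $(w_j,v_j)_{j<t}$, and $b_t$ is an odd function of $(w_j,v_j)_{j\ge t}$. These functions do not depend on the initial state or the plan.

**Lemma 2 (Two-Filter Inequality).** The score $Z:=\max_{t\in\mathcal T}\|d_t\|$ satisfies, for all $r\ge0$,
$$\Pr\Big[\max_{t\in\mathcal T}\|s_t\|>r\Big]\le2\Pr[Z>r].$$

**Remark 1 (Asymmetric Noise).** Some centering is necessary, since for an integrator a sensor bias cannot be told from an offset in position. Suppose that the noise merely has mean zero, that $g$ is linear, and that $\operatorname{Var}(\ell^\top b_t)\le\sigma^2$ whenever $\|\ell\|_*\le1$. Then Lemma 2 holds with $r+\sigma$ in place of $r$ on the left.

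### B. Data-Driven Tubes

Let $\mathcal C$ be a finite set of pairs $(\kappa,g)$, fixed in advance. For each pair, compute its score on every log, and take the smallest $r\ge0$ that at most $N\delta/4$ of these scores exceed. Return the least such value $\hat r$ and the corresponding controller $\hat\kappa$.

**Theorem 1 (Soundness and Size of the Tube).** If $N\ge\frac{24}{\delta}\ln\frac{2|\mathcal C|}{\beta}$, then with probability at least $1-\beta$,
$$r_{\hat\kappa}(\delta)\le\hat r\le\min_{(\kappa,g)\in\mathcal C}\big[r_\kappa(\delta/16)+r_g(\delta/16)\big].$$

For a given $|\mathcal C|$, the number of logs depends neither on the dimensions nor on the mission length.

### C. Optimizing over All Linear Controllers

The linear pairs $\theta=(\kappa,g)$, up to time $m+T$, form an affine space $\Theta$. Its dimension $D$ is polynomial in $H$ and the dimensions of (1). By (4), $d_t$ is affine in $\theta$. The program
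$$\min_{\theta\in\Theta,\ r\ge0}\ r\quad\text{subject to}\quad\|d_t^{(i)}(\theta)\|\le r\quad\text{for all }t\in\mathcal T,\ i\le N \tag{5}$$
is therefore convex, and it is a linear program for the maximum norm. Ties are broken as in Section II-B.

**Theorem 2 (Soundness of the Program).** If $N\ge\frac4\delta\big(D+1+\ln\frac1\beta\big)$, then (5) is sound.

**Remark 2 (Tubes of Infinite Length).** If $f_t=\varphi(z_{t-m:t-1})$ for a fixed map $\varphi$, then $s_t$ has the same law for all $t\ge m$. A radius learned with $T=0$ then enforces the stepwise chance constraints of [1] on the position over an infinite horizon.

## V. Time-Reversible Robots

Theorem 1 charges for the best available hindsight estimator. For many robots, the controller supplies one that is exactly as accurate as itself. Let $\mathsf R$ reverse sequences indexed by $\{0,\dots,H\}$, and let $\mathcal F$ be the space of free motions on this interval.

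**Definition 2.** The robot is *reversible* if $A$ is invertible, $\mathsf R\mathcal F=\mathcal F$, and $\mathsf Rq$ and $q$ have the same law modulo $\mathcal F$.

**Example 1.** The following robots are reversible, whatever the symmetric law of the disturbance.

(a) A chain of discrete-time integrators, disturbed in its highest derivative. This includes the velocity-controlled robot and the double integrator with velocity disturbances.

(b) An exactly sampled undamped system $\ddot\zeta=-K\zeta+B_0u+\omega$ with measured position $\zeta$, where the force $\omega$ is constant on each sampling period and i.i.d. across periods.

The *mirror* of a controller is obtained by running it on the log from the end to the beginning:
$$g_t^\kappa(z_{t:H}):=f_{H-t}(z_H,z_{H-1},\dots,z_{t+1}).$$

**Lemma 3 (Mirror Controller).** If the robot is reversible and $\kappa$ is odd, then $g^\kappa$ is a hindsight estimator, and $(b_{H-t})_{t\in\mathcal T}$ has the same law as $(s_t)_{t\in\mathcal T}$.

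**Theorem 3 (Factor Two).** Let the robot be reversible, and let $\mathcal K$ be a finite family of odd controllers. Pair each controller with its mirror. If $N\ge\frac{24}{\delta}\ln\frac{2|\mathcal K|}{\beta}$, then with probability at least $1-\beta$,
$$r_{\hat\kappa}(\delta)\le\hat r\le2\min_{\kappa\in\mathcal K}r_\kappa(\delta/16).$$

The minimum on the right is the radius available to a designer who knows both noise laws exactly.

## VI. The Optimal Radius

We now show that the backward error is a cost that every sound method must pay. Fix norms $|\cdot|_W$ on $\mathbb R^n$ and $|\cdot|_V$ on $\mathbb R^p$. Let $a\in[1,\infty]$ and $1/a+1/a'=1$.

**Definition 3.** For $a<\infty$, the noise is of *type* $a$ if $P_w$ and $P_v$ have densities proportional to $\exp(-|w|_W^a)$ and $\exp(-|v|_V^a)$. It is of *type* $\infty$ if they are symmetric and supported in the unit balls of the two norms. We set $\lambda:=(\ln\frac1\delta)^{1/a}$, with $\lambda=1$ for $a=\infty$.

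Laplace noise has type 1, and nondegenerate Gaussian noise has type 2. For a finite noise sequence $\nu=(w_j,v_j)_j$, let $|\nu|_a$ be the $\ell_a$-norm of the list of all $|w_j|_W$ and $|v_j|_V$.

Any state sequence $\xi_{0:L}$ is produced, with zero measurements at times $0,\dots,L-1$, by the noise
$$\nu(\xi):=(\xi_{j+1}-A\xi_j,\ -C\xi_j)_{0\le j<L}.$$
Let $\mathcal S_L:=\{\xi_{0:L}:|\nu(\xi)|_a\le1\}$ be the set of these *silent trajectories* with at most unit noise. By observability it is compact for $L\ge n$. The forward and backward radii in direction $\ell$ are
$$\rho^f_\ell(L):=\max_{\xi\in\mathcal S_L}\ell^\top C\xi_L,\qquad \rho^b_\ell(L):=\max_{\xi\in\mathcal S_L}\ell^\top C\xi_0.$$
They are the errors, per unit of noise, of the best linear estimates of the position from the past and from the future (Lemma 4). Both are nonincreasing in $L$, so we may define
$$\rho(L):=\max_{\|\ell\|_*\le1}\big\|\big(\rho^f_\ell(L),\rho^b_\ell(L)\big)\big\|_{a'},\qquad\rho:=\lim_{L\to\infty}\rho(L). \tag{6}$$
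We have $\rho>0$, because the last disturbance of a silent trajectory moves $\xi_L$ without being measured.

**Theorem 4 (Two-Filter Law).** Fix $a\in[1,\infty]$, the norms, $T\ge0$ and $\beta,\varepsilon\in(0,1)$.

(i) *Achievability.* Suppose that $CB$ has full row rank, and that either $\|\cdot\|$ is the maximum norm or the noise is Gaussian. Fix a sufficiently large $m$, and use the smallest number $N=O(1/\delta)$ of logs allowed by Theorem 2. Under noise of type $a$, program (5) returns
$$\hat r\le(1+\varepsilon)\rho\lambda$$
with probability tending to one as $\delta\to0$. For $a=\infty$ this holds almost surely.

(ii) *Converse.* There is $\eta>0$ such that the following holds for all sufficiently small $\delta$ and every $m\ge n$. Consider any sound method that uses at most $\delta^{-1-\eta}$ measurements, divided into logs in any prescribed way. Under noise of type $a$, and for some initial states of the logs, it returns
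$$\hat r\ge(1-\varepsilon)\rho\lambda$$
with probability at least $1-\beta-\varepsilon$. For $a=\infty$ this holds for a particular noise of that type, which depends on $\delta$ but not on the method.

Program (5) does not use $a$, $|\cdot|_W$ or $|\cdot|_V$. The converse allows nonlinear controllers and adaptively chosen inputs, and it remains true if the method is told $P_v$. It does use that disturbances can act in every direction of $\mathbb R^n$.

With ground truth, one can replace $g_t$ by $q_t$ in (5), and the proof of (i) then gives the same bound with $\rho^b_\ell=0$. Thus the missing ground truth costs the second entry in (6). When the two radii are equal, the radius grows by the factor $2^{1-1/a}$. This is $1$ for Laplace noise, $\sqrt2$ for Gaussian noise and $2$ for worst-case bounded noise.

For Gaussian noise, let $P_f$ and $P_b$ be the limiting error covariances of the best linear unbiased position estimates from the past, and from the present and future. The law then reads
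$$\rho\lambda=\sqrt{2\ln(1/\delta)\max_{\|\ell\|_*\le1}\ell^\top(P_f+P_b)\ell}. \tag{7}$$
A smoother benefits from both halves of a log and is more accurate than either filter. A certificate pays for both.

**Corollary 1.** Consider scalar plants with $B=C=1$, and let $c>1$. Suppose that either $A=1$ and $c<2$, or $0<A<1$. Then there are $m$, a linear controller $\kappa$ and $\eta>0$ with the following property. For all small $\delta$, there is a bounded symmetric noise under which every sound method with at most $\delta^{-1-\eta}$ measurements returns, for some initial states,
$$\hat r>c\sup_{\alpha>0}r_\kappa(\alpha)$$
with probability at least $(1-\beta)/2$.

The plant with $A=1$ is reversible, so the constant in Theorem 3 is optimal. The second case shows that no constant works for all plants.

## VII. Planning Algorithm

Let $\mathcal X$ be any planner for the deterministic reference dynamics, such as kinodynamic RRT [21]. The tube enters only through the validity check, as in the lazy checker of [1].

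**Algorithm 1.**

*Offline:*

1. Compute the free records (2) of the logs.
2. Obtain $(\hat\kappa,\hat r)$ from Theorem 1, 2 or 3.

*Online:*

3. Measure for $m$ steps and compute $\bar x_m$ from (3).
4. Run $\mathcal X$ from $\bar x_m$ with horizon at most $T$. A node is valid if $C\bar x_t+\hat r\mathbb B$ misses the obstacles, and it reaches the goal if this set lies in the goal.
5. Execute the plan with $\hat\kappa$.

### A. Theoretical Analysis

**Theorem 5 (Soundness and Probabilistic Completeness).** With probability at least $1-\beta$ over the logs, the following holds in all environments simultaneously.

(i) The probability that Algorithm 1 returns a plan whose execution collides at some step or misses the goal is at most $\delta$. This probability includes the noise of the localization phase.

(ii) Suppose that $\mathcal X$ is probabilistically complete for deterministic problems of horizon at most $T$ that have a solution with positive clearance. If some plan from $\bar x_m$ passes the checks of Step 4 with a radius larger than $\hat r$, then Algorithm 1 finds a plan with probability tending to one as the number of iterations grows.

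## VIII. Evaluation

We evaluate (7) in closed form; no simulations are reported. Consider the velocity-controlled robot $x_{t+1}=x_t+u_t+w_t$ with Gaussian noise of variances $\sigma_w^2$ and $\sigma_v^2$. The Riccati equation gives
$$P_f=\tfrac12\Big(\sigma_w^2+\sqrt{\sigma_w^4+4\sigma_w^2\sigma_v^2}\Big),\qquad P_b=P_f-\sigma_w^2.$$
Using the raw measurement as the truth replaces $P_b$ by $\sigma_v^2$. The table lists the limiting radii, relative to the radius obtained with ground truth.

| $\sigma_v/\sigma_w$ | Measurements used as truth | Program (5), equal to the lower bound |
|---|---|---|
| 1 | 1.27 | 1.18 |
| 10 | 3.24 | 1.38 |
| 100 | 10.0 | 1.41 |
| $\to\infty$ | $\to\infty$ | $\to\sqrt2$ |

For one controller, a mission risk $\delta=0.01$ and $\beta=10^{-3}$, Theorem 3 requires 18,243 onboard logs in any dimension. The experiments of [1] use $10^8$ exact state trajectories, although they learn a full distribution and allow asymmetric noise.

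## IX. Conclusion

For observable linear systems with independent symmetric noise, a robot can certify its true position from its own logs, using the same order of data in $1/\delta$ as with ground truth. Under the conditions of Theorem 4, the additional clearance is determined exactly by how well the position can be estimated from the future. For reversible robots with odd controllers, doubling the clearance always suffices, up to a constant factor in risk.

We have not determined the optimal radius when disturbances are known to lie in a proper subspace, or when far more than $1/\delta$ measurements are available. Unmeasured coordinates and temporally correlated noise also remain open.

## Appendix

**Proof of Lemma 1.** Let $z^0$ and $q^0$ be the record and the free position generated by the same noise from $x_0=0$. They differ from $z$ and $q$ by the same free motion, so $s_t=q_t^0-f_t(z^0_{0:t-1})$. This involves only noise before time $t$.

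For $j\ge t$, write
$$z_j=CA^{j-t}\xi_t+z'_j,\qquad z'_j:=v_j+\sum_{i=t}^{j-1}CA^{j-1-i}w_i.$$
Definition 1 gives $b_t=-g_t(z'_{t:H})$, an odd function of the noise from time $t$ on. ∎

**Proof of Lemma 2 and Remark 1.** Let $\tau$ be the first $t\in\mathcal T$ with $\|s_t\|>r$. By Lemma 1, $b_t$ is symmetric and independent of the pair $(\mathbf 1_{\tau=t},s_t)$. Since
$$2\|s_t\|\le\|s_t-b_t\|+\|s_t+b_t\|,$$
at least one term on the right exceeds $r$ when $\tau=t$. The two terms have the same conditional law. Hence $\Pr[\tau=t,\ Z>r]\ge\frac12\Pr[\tau=t]$, and we sum over $t$.

For the remark, define $\tau$ with $r+\sigma$. Given $s_t$, choose $\ell$ with $\|\ell\|_*=1$ and $\ell^\top s_t=\|s_t\|$. Cantelli's inequality gives $\ell^\top b_t\le\sigma$ with probability at least $\frac12$. In that case $\|d_t\|\ge\|s_t\|-\sigma>r$. ∎

**Proof of Theorem 1.** Fix a pair, and let $\tilde r$ be its empirical radius. Its scores are i.i.d. by Lemma 1.

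We have $\Pr[Z\ge Q_{\delta/2}(Z)]\ge\delta/2$. If $\tilde r<Q_{\delta/2}(Z)$, then at most $N\delta/4$ scores reach $Q_{\delta/2}(Z)$. By Chernoff's bound, this has probability at most $e^{-N\delta/16}$.

If $\tilde r>Q_{\delta/8}(Z)$, then more than $N\delta/4$ scores exceed $Q_{\delta/8}(Z)$. Their expected number is at most $N\delta/8$, so this has probability at most $e^{-N\delta/24}$.

Thus, with probability at least $1-\beta$, every pair satisfies
$$Q_{\delta/2}(Z)\le\tilde r\le Q_{\delta/8}(Z).$$
Lemma 2 gives $r_\kappa(\delta)\le Q_{\delta/2}(Z)$. The triangle inequality and a union bound give $Q_{\delta/8}(Z)\le r_\kappa(\delta/16)+r_g(\delta/16)$. ∎

**Proof of Theorem 2.** In affine coordinates on $\Theta$, each log imposes one closed convex constraint on $(\theta,r)\in\mathbb R^{D+1}$. These constraints are i.i.d. by Lemma 1. The feasible set has nonempty interior. The minimum is attained, because it is the minimum of a norm over a finite-dimensional affine set.

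Apply Section II-B with $\alpha=\delta/2$. With probability at least $1-\beta$, the selected pair satisfies $\Pr[Z>\hat r]\le\delta/2$ for fresh noise. Linear maps are odd, so Lemma 2 applies. ∎

**Verification of Example 1.** In (a), with $k$ integrators, $\mathcal F$ consists of the polynomial sequences of degree below $k$. The class of $q$ modulo $\mathcal F$ is determined by its $k$-th differences, which are i.i.d. and symmetric. Reversal changes their order and multiplies them by $(-1)^k$, which preserves their joint law.

In (b), put
$$F=\begin{pmatrix}0&I\\-K&0\end{pmatrix},\qquad E=\begin{pmatrix}0\\I\end{pmatrix},\qquad R=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
For sampling period $h$, we have $A=e^{hF}$ and $w_t=\int_0^he^{\tau F}E\,d\tau\,\omega_t$. From $RF=-FR$ and $RE=-E$ we obtain $RA^{-1}=AR$ and $-ARw_t=w_t$. Hence $\xi'_j:=R\xi_{H-j}$ satisfies
$$\xi'_{j+1}=A\xi'_j+w_{H-1-j},\qquad C\xi'_j=q_{H-j}.$$
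This gives the equality of laws modulo $\mathcal F$. Taking $w=0$ gives $\mathsf R\mathcal F=\mathcal F$. ∎

**Proof of Lemma 3 and Theorem 3.** The mirror is odd. Since $A$ is invertible, $\phi_j:=CA^{j-t}x$ defines a free motion on $\{0,\dots,H\}$, and so does $\mathsf R\phi$. Adding $\phi$ to the record therefore adds $(\mathsf R\phi)_{H-t}=Cx$ to $g_t^\kappa$. Thus $g^\kappa$ is a hindsight estimator.

Put $S_t(q,v):=q_t-f_t((q+v)_{0:t-1})$. This depends on $q$ only modulo $\mathcal F$, and
$$s_t=S_t(q,v),\qquad b_{H-t}=S_t(\mathsf Rq,\mathsf Rv).$$
The sequence $v$ is i.i.d. and independent of $q$, so the two processes have the same law. Since $t\mapsto H-t$ permutes $\mathcal T$, we get $r_{g^\kappa}=r_\kappa$. Theorem 3 now follows from Theorem 1. ∎

The proof of Theorem 4 uses three further lemmas.

**Lemma 4 (Optimal Linear Estimators).** Let $L\ge n$. There are linear maps $\varphi,\psi$ such that, for every $\xi_0$ and every noise sequence $\nu=(w_j,v_j)_{0\le j<L}$,
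$$|\ell^\top(C\xi_L-\varphi(z_{0:L-1}))|\le\rho^f_\ell(L)\,|\nu|_a,\qquad|\ell^\top(C\xi_0-\psi(z_{0:L-1}))|\le\rho^b_\ell(L)\,|\nu|_a.$$
This holds for all coordinate vectors $\ell$, and for all $\ell$ if $|\cdot|_a$ comes from an inner product. No linear maps achieve smaller constants.

*Proof.* By observability, $\xi\mapsto\nu(\xi)$ is injective. On its range, $\nu(\xi)\mapsto C\xi_L$ is a linear map whose $\ell$-component has norm $\rho^f_\ell(L)$. Extend it to a linear map $\Gamma$ on all noise sequences, applying the Hahn–Banach theorem to each coordinate. In the inner-product case, compose instead with the orthogonal projection onto the range, which preserves the bound for every $\ell$.

The linear map $(\xi_0,\nu)\mapsto C\xi_L-\Gamma\nu$ vanishes whenever $z_{0:L-1}=0$. It therefore equals $\varphi(z_{0:L-1})$ for some linear $\varphi$, whose error is $\Gamma\nu$. The construction of $\psi$ is the same. Finally, every linear estimate is zero on silent trajectories, so the constants cannot be reduced. ∎

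**Lemma 5 (Tapering).** There is $c_0$, independent of $L\ge n$, with the following property. For $\xi\in\mathcal S_L$, both $(\frac jL\xi_j)_j$ and $((1-\frac jL)\xi_j)_j$ belong to $(1+c_0/L)\mathcal S_L$.

*Proof.* On windows of $n+1$ consecutive states, $|\nu(\cdot)|_a$ is a norm. Hence $|\xi_j|_W$ is at most a constant times the size of the noise in the window starting at $\min(j,L-n)$. Each noise index is used by at most $2n$ values of $j$. The $\ell_a$-norm of $(|\xi_j|_W)_j$ is therefore bounded by some $c_0$ independent of $L$.

For either taper $\chi$, the new sensor noise is $-\chi_jC\xi_j$ and the new disturbance is
$$\chi_j(\xi_{j+1}-A\xi_j)\pm\xi_{j+1}/L.$$
Since $0\le\chi_j\le1$, the triangle inequality finishes the proof. ∎

**Lemma 6 (Sparse Mixtures).** Let $P$ and $P'=P_1+P_2$ be probability measures, where $0\le P_1\le\Lambda P$ and $P_2\ge0$ has mass at most $\pi$. For $\vartheta\in[0,1]$ and $M\in\mathbb N$,
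$$\mathrm{TV}\big(((1-\vartheta)P+\vartheta P')^{\otimes M},P^{\otimes M}\big)\le M\vartheta\pi+\sqrt{e^{M\vartheta^2\Lambda}-1}.$$

*Proof.* Replace $P_2$ by the multiple of $P$ with the same mass. This changes the product by at most $M\vartheta\pi$. The $\chi^2$-divergence of each modified factor from $P$ is $\vartheta^2\operatorname{Var}_P(dP_1/dP)\le\vartheta^2\Lambda$. The divergence of the product is thus at most $e^{M\vartheta^2\Lambda}-1$, and $\mathrm{TV}\le\sqrt{\chi^2}$. ∎

**Proof of Theorem 4(i).** Take $m$ with $\rho(m)\le(1+\varepsilon/3)\rho$, and take $\varphi,\psi$ from Lemma 4 with $L=m$. Setting $\nu=0$ in that lemma shows that both maps are exact on free motions. In particular, $g_t:=\psi(z_{t:t+m-1})$ is a linear hindsight estimator.

We next realize $\varphi$ by a controller. Let $\iota$ be the least-squares estimate, and let $k_j=0$ for $j<m-1$. With $(CB)^+$ a right inverse of $CB$, define successively for $t\in\mathcal T$
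$$k_{t-1}:=(CB)^+\Big[CA^t\iota-\sum_{j<t-1}CA^{t-1-j}Bk_j-\varphi(z_{t-m:t-1})\Big].$$
Each $k_{t-1}$ is linear, causal and unchanged by free motions. By (4), $f_t=\varphi(z_{t-m:t-1})$.

The errors $s_t$ and $b_t$ use the disjoint noise windows $[t-m,t)$ and $[t,t+m)$. Let $\nu$ be the noise of a log on $[0,H)$. Lemma 4 and Hölder's inequality give $\|d_t\|\le\rho(m)|\nu|_a$. This pair belongs to $\Theta$, so
$$\hat r\le\rho(m)\max_{i\le N}|\nu^{(i)}|_a.$$
For $a=\infty$, the maximum is at most one. For $a<\infty$, the density of $\nu$ is proportional to $\exp(-|\nu|_a^a)$, so $\mathbb E\exp(c|\nu|_a^a)<\infty$ for every $c<1$. Choose $c<1$ with $c(1+\varepsilon/3)^a>1$. Then
$$\Pr\Big[\max_{i\le N}|\nu^{(i)}|_a>(1+\varepsilon/3)\lambda\Big]=O\big(N\delta^{c(1+\varepsilon/3)^a}\big)\to0.$$
Finally, $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

**Proof of Theorem 4(ii).** We construct a rare jump that no controller can absorb and that the logs cannot reveal. Put $\gamma:=\varepsilon/2$ and $\mu:=(1-\gamma)\lambda$.

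*Step 1: a jump that ordinary noise can imitate.* Choose $L\ge n$ with $(1+c_0/L)^{-1}\ge1-\gamma$, and choose $\ell$ attaining $\rho(L)$. By Lemma 5, there are $\xi^-,\xi^+\in\mathcal S_L$ with $\xi_0^-=0$, $\xi_L^+=0$ and
$$\ell^\top C\xi_L^-\ge(1-\gamma)\rho^f_\ell(L),\qquad\ell^\top C\xi_0^+\ge(1-\gamma)\rho^b_\ell(L).$$
Choose $\alpha_-,\alpha_+\ge0$ with $\|(\alpha_-,\alpha_+)\|_a\le1$ and $\alpha_-\rho^f_\ell(L)+\alpha_+\rho^b_\ell(L)=\rho(L)$. Define the jump
$$J:=\mu(\alpha_-\xi_L^-+\alpha_+\xi_0^+).$$
Then
$$\|CJ\|\ge\ell^\top CJ\ge(1-\gamma)^2\rho(L)\lambda\ge(1-\varepsilon)\rho\lambda. \tag{8}$$

Join the two trajectories by setting
$$\zeta_j:=\begin{cases}\mu\alpha_-\xi^-_{j+L},&-L\le j<0,\\-\mu\alpha_+\xi_j^+,&0\le j\le L,\\0,&\text{otherwise.}\end{cases}$$
Define $\tilde\nu=(\tilde w_j,\tilde v_j)_j$ by
$$\tilde w_j:=\zeta_{j+1}-A\zeta_j+J\mathbf 1_{j=-1},\qquad\tilde v_j:=-C\zeta_j.$$
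This sequence vanishes outside $-L\le j<L$. It is the concatenation of $\mu\alpha_-\nu(\xi^-)$ and $-\mu\alpha_+\nu(\xi^+)$, so $|\tilde\nu|_a\le\mu$.

The state $\zeta$, driven by the disturbances $\tilde w_j-J\mathbf 1_{j=-1}$ and measured with errors $\tilde v_j$, produces a zero record. By linearity, the following two operations have the same effect on a free record:

- adding $J$ to $w_t$;
- adding $\zeta_{-t-1}$ to $x_0$ and adding $\tilde\nu_{j-t-1}$ to the noise at every time $j$.

*Step 2: two noise laws.* For $a<\infty$, the *null* law is the noise of type $a$. For $a=\infty$, put $\varkappa:=\delta^{1/(4L+1)}$. Under the null law, $w$ is then zero with probability $1-\varkappa$, and otherwise uniform on the list of $4L$ vectors $\pm\tilde w_j$, $-L\le j<L$. The law of $v$ is defined likewise from the $\tilde v_j$. This noise is of type $\infty$.

The *alternative* law replaces $w_t$ by $w_t+\sigma_tJ$. The $\sigma_t$ are i.i.d. and independent of everything else. They equal $1$ and $-1$ with probability $2\delta$ each, and zero otherwise. This law is symmetric and has the same $P_v$.

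Under the alternative, every controller has $s_m=X+\sigma_{m-1}CJ$, where $X$ is independent of $\sigma_{m-1}$. At least one of $\|X\pm CJ\|$ is at least $\|CJ\|$, so
$$\Pr[\|s_m\|\ge\|CJ\|]\ge2\delta.$$
A sound method must therefore return $\hat r\ge\|CJ\|$ with probability at least $1-\beta$ under the alternative.

*Step 3: one block of noise.* Let $P$ be the null law of the noise $\nu$ on $2L$ consecutive times. Let $P'$ be the law of $\nu\pm\tilde\nu$, with an independent fair sign. We claim that Lemma 6 applies with
$$\Lambda=O(\delta^{-1+\eta_0}),\qquad\pi=O(\delta^{\eta_0}) \tag{9}$$
for some $\eta_0\in(0,1)$ independent of $\delta$.

For $a<\infty$, let $P_1$ be the part of $P'$ that comes from $|\nu|_a\le\gamma\lambda/2$. It is supported on points $y$ with $|y|_a\le(1-\gamma/2)\lambda$. At such points,
$$\frac{dP_1}{dP}(y)\le\exp(|y|_a^a)\le\delta^{-(1-\gamma/2)}.$$
Markov's inequality for $\exp(|\nu|_a^a/2)$ bounds the remaining mass by $O(\delta^{(\gamma/2)^a/2})$. Thus (9) holds with $\eta_0=(\gamma/2)^a/2$.

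For $a=\infty$, let $P_1$ be the part that comes from $\nu=0$. The remaining mass is at most $4L\varkappa$. Each of the points $\pm\tilde\nu$ has $P$-mass at least $(\varkappa/4L)^{4L}$, so we may take $\Lambda=(4L/\varkappa)^{4L}$. Thus (9) holds with $\eta_0=1/(4L+1)$.

*Step 4: all the data.* Let $\eta:=\eta_0/2$, and let $M\le\delta^{-1-\eta}$ be the number of measurements. Any choice of inputs can be simulated from the free records, so the method is a randomized function of those records.

Draw the initial states independently and uniformly from a large cube. Choose the cube so that a shift of Euclidean length at most $\sum_j\|\zeta_j\|_2$ changes this law by at most $\delta^3$ in total variation. Let $\Xi$ be the null noise of all logs, padded with $L$ unused times at both ends of each log.

By Step 1, the records under the alternative can be generated without jumps, from shifted initial states and the noise $\Xi+S$. Here $S$ is the sum of the translates of $\tilde\nu$, multiplied by the corresponding $\sigma_t$. There are at most $\delta^{-2}$ logs, so removing the shifts of the initial states costs at most $\delta$ in total variation.

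Split $S=S_1+\dots+S_{2L}$ according to the residue of the jump time modulo $2L$. The summands and $\Xi$ are independent. Adding an independent vector cannot increase total variation, so
$$\mathrm{TV}(\Xi+S,\Xi)\le\sum_{i=1}^{2L}\mathrm{TV}(\Xi+S_i,\Xi).$$
Within one residue class, the translates occupy at most $M$ disjoint blocks. Under $\Xi+S_i$, these blocks are independent with law $(1-4\delta)P+4\delta P'$. By Lemma 6 and (9), the two laws of the records are within total variation
$$\delta+2L\Big(4M\delta\pi+\sqrt{e^{16M\delta^2\Lambda}-1}\Big)=O(\delta^{\eta_0/4}).$$

This is below $\varepsilon$ for small $\delta$. By Step 2, the method returns $\hat r\ge\|CJ\|$ with probability at least $1-\beta-\varepsilon$ under the null law. This holds on average over the initial states, hence for some choice of them. Inequality (8) completes the proof. ∎

**Proof of Corollary 1.** Take $a=\infty$, $|w|_W=|w|$ and $|v|_V=|v|/V$. Silent trajectories satisfy $|\xi_j|\le V$ and $|\xi_{j+1}-A\xi_j|\le1$ for $j<L$. For $0<A\le1$, the trajectory $\xi_j=A^jV$ shows that $\rho^b(L)=V$.

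If $A=1$, then $\rho^f(L)=V+1$ and $\rho=2V+1$. If $A<1$, then $\rho\ge V$ and $\rho^f(m)\le A^mV+1/(1-A)$.

The controller in the proof of Theorem 4(i) has $|s_t|\le\rho^f(m)$ almost surely under every noise of type $\infty$. In both cases we can choose $V$, and then $m$, so that $\rho>c\,\rho^f(m)$. Apply Theorem 4(ii) with $\varepsilon\le(1-\beta)/2$ small enough that $(1-\varepsilon)\rho>c\,\rho^f(m)$. ∎

**Proof of Theorem 5.** With probability at least $1-\beta$, the learned radius satisfies $\hat r\ge r_{\hat\kappa}(\delta)$. The event $\max_{t\in\mathcal T}\|s_t\|\le\hat r$ then has probability at least $1-\delta$. By Lemma 1, it is the same event for every plan and environment. On it, $Cx_t\in C\bar x_t+\hat r\mathbb B$ throughout the mission, which proves (i).

In (ii), the given plan has positive clearance in the deterministic problem of Step 4, so the completeness of $\mathcal X$ applies. ∎
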